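**TECHNICAL NOTE**

Claude

*Autonomous unpublished manuscript*

# Convergence of a Least-Distance Programming Procedure for Nearly Quasiconvex Functions: The Threshold $(1+\alpha)(1+\beta)=2$

**Abstract.** Xue proved that the iterates of the Bazaraa–Goode procedure converge if they have an accumulation point and the objective is quasiconvex. We allow quasiconvexity to fail, in a first-order sense, by $O(s^{1+\beta})$ between points at distance $s$ near an accumulation point. If the gradient is Hölder continuous there with exponent $\alpha$, and $(1+\alpha)(1+\beta)>2$, the whole sequence still converges, under arbitrary linear constraints. If $(1+\alpha)(1+\beta)<2$, we construct an unconstrained problem, in a dimension depending on $\alpha$ and $\beta$, for which unit steps pass the Armijo test and give a bounded, nonconvergent sequence.

**Key Words.** Linear constraints, gradient projection, nearly quasiconvex functions, Hölder gradients, convergence of iterates.

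## 1. Introduction

We study the problem

$$\text{(P)}\qquad \text{minimize } f(x),\qquad \text{subject to } Ax=a,\quad Bx\le b,$$

where $x\in\mathbb R^n$ and $f$ is continuously differentiable. Its feasible set is denoted by $R$.

Bazaraa and Goode (Ref. 1) treat (P) by a least-distance subproblem followed by an Armijo search. Xue (Ref. 2, Theorem 2.2) showed that the iterates converge to an accumulation point $x^*$ if eventually $\nabla f(x_k)^T(x_k-x^*)\ge0$, and deduced convergence for quasiconvex $f$ (Ref. 2, Theorem 2.4). Similar theorems hold for steepest descent (Ref. 3) and gradient projection (Ref. 4). In Ref. 5, which treats gradient methods on manifolds, quasiconvexity is needed only near $x^*$. A different approach assumes a Łojasiewicz-type inequality and proves that the path has finite length (Refs. 6–7).

Length bounds are also known for steepest descent curves of quasiconvex functions (Ref. 8), for perturbations of such curves (Refs. 9–10), for plane descent curves of sets of positive reach (Ref. 11), and for several algorithms on convex problems (Ref. 12).

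We extend Xue's convergence theorem to functions whose level sets are only nearly convex. Without constraints, the model hypothesis is that, near $x^*$,

$$f(y)\le f(x)\ \Longrightarrow\ \nabla f(x)^T(y-x)\le \kappa\,\|\nabla f(x)\|\,\|y-x\|^{1+\beta}.\tag{1}$$

The case $\kappa=0$ is quasiconvexity. For $\kappa>0$, each step adds to Xue's estimate an error proportional to the step length. These errors cannot simply be summed, because the path may have infinite length (Remark 3.1).

Let $\nabla f$ be $\alpha$-Hölder, with $\alpha,\beta\in(0,1]$. Section 2 proves convergence to a Kuhn–Tucker accumulation point $x^*$ when $(1+\alpha)(1+\beta)>2$, without strict complementarity or a Łojasiewicz inequality. The theorem is stated for general moduli, so that it contains Theorem 2.4(iii) of Ref. 2. Section 3 shows that convergence can fail when $(1+\alpha)(1+\beta)<2$.

**Remark 1.1.** The case $(1+\alpha)(1+\beta)=2$ is not decided here, nor is the threshold in a fixed dimension. The counterexample uses the unit trial step, rather than the trial step of Ref. 1. Our hypotheses are local, so we assert nothing about sequences without accumulation points.

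## 2. Convergence Properties of the Procedure

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. We consider any infinite sequence $\{x_k\}\subset R$ with the following properties, where $c_0>0$ and $\gamma\in(0,1)$ are fixed.

(a) The point $x_k+d_k$ is the projection of $x_k-g_k$ on
$$R_k=\{x\mid Ax=a,\ B_ix\le b_i,\ i\in I(x_k)\},$$
where $I(x_k)$ contains every $i$ with $B_ix_k>b_i-c_0$.

(b) We have $x_{k+1}=x_k+t_kd_k$, with $0<t_k\le1$ and $f_{k+1}\le f_k+\gamma t_kg_k^Td_k$.

These are the only features of the procedure of Refs. 1–2 that we use. Gradient projection with an Armijo search along the feasible direction also has them. For the procedure of Ref. 1, every accumulation point is a Kuhn–Tucker point (Ref. 2, Theorem 2.1).

Put $q_k=-g_k^Td_k$. Since $R\subset R_k$, property (a) gives

$$d_k^T(w-x_k)\ge\|d_k\|^2-q_k-g_k^T(w-x_k),\qquad w\in R.\tag{2}$$

Taking $w=x_k$ and using (b), we get

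$$\|d_k\|^2\le q_k,\qquad \|x_{k+1}-x_k\|^2\le t_kq_k\le (f_k-f_{k+1})/\gamma.\tag{3}$$

**Definition 2.1.** Let $\theta:[0,\infty)\to[0,\infty)$ be nondecreasing. We call $f$ *$\theta$-quasiconvex* on a set $U$ if, whenever $x,y\in R\cap U$ and $f(y)\le f(x)$, there is $y'\in R$ with

$$\|y'-y\|\le\theta(\|y-x\|)\,\|y-x\|,\qquad \nabla f(x)^T(y'-x)\le0.$$

A function that is quasiconvex on $R$ satisfies this with $\theta=0$. If $R=\mathbb R^n$ and $\theta(s)=\kappa s^\beta$, the definition is equivalent to (1).

**Assumption 2.1.** The point $x^*$ is a Kuhn–Tucker point of (P), and $f$ is $\theta$-quasiconvex on a neighborhood $U$ of $x^*$. On $R\cap U$ we have $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$, with $\omega$ finite and nondecreasing. For some $\nu>0$ and all small $s>0$,

$$\theta(s)\le s^{\nu},\qquad \theta(s)\,\omega\big(s\theta(s)\big)\le s^{1+\nu}.\tag{4}$$

We begin with a geometric lemma, which is a discrete relative of the stability result in Ref. 9. Its proof uses the mean-width argument of Ref. 8 and the angle estimate of Ref. 10.

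**Lemma 2.1.** There is $D=D(n)\ge1$ with the following property. If $0\le\eta\le1/(2n+2)$ and $y_0,\dots,y_M\in\mathbb R^n$ satisfy

$$\|y_{i+1}-y_l\|\le\|y_i-y_l\|+(\eta/D)\|y_{i+1}-y_i\|,\qquad 0\le i<l\le M,\tag{5}$$

then $\sum_i\|y_{i+1}-y_i\|\le D\|y_M-y_0\|$.

**Proof.** We may take $\eta=1/(2n+2)$. Let $\mu$ be the normalized measure of a cap $\{\xi\mid\|\xi-\xi_0\|\le\sqrt\eta/2\}$ of the unit sphere, and put $D=12/(\mu\sqrt\eta)$. We use induction on $M$. The case $M\le1$ is trivial.

For $i<j<l$, sum (5) and apply the induction hypothesis to $y_i,\dots,y_j$. This gives
$$\|y_j-y_l\|\le\|y_i-y_l\|+\eta\|y_j-y_i\|.$$
Squaring, we obtain

$$(y_j-y_i)^T(y_l-y_i)\ge-\eta\|y_j-y_i\|\,\|y_l-y_i\|.\tag{6}$$

Fix $i$ with $r_i=\|y_{i+1}-y_i\|>0$. By (5) and the triangle inequality, $\|y_l-y_i\|\ge r_i/3$ for $l>i$. Let $v$ be the point of least norm in the convex hull of the vectors $u_l=(y_l-y_i)/\|y_l-y_i\|$, $l>i$. It is a convex combination of at most $n+1$ of them, so (6) yields $\|v\|^2\ge1/(n+1)-\eta=\eta$. Also $v^Tu_l\ge\|v\|^2$. Hence every $\xi$ in the cap centered at $v/\|v\|$ satisfies
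$$\xi^T(y_l-y_i)\ge\sqrt\eta\,r_i/6,\qquad l>i.$$

The functions $\varphi_i(\xi)=\min_{l\ge i}\xi^Ty_l$ are nondecreasing in $i$, and $\varphi_{i+1}-\varphi_i\ge\sqrt\eta\,r_i/6$ on this cap. Integrating over the sphere, summing over $i$, and using (5) with $l=M$, we find
$$\frac2D\sum_i r_i\le\max_l\|y_M-y_l\|\le\|y_M-y_0\|+\frac\eta D\sum_i r_i .$$
The assertion follows. □

In the next three lemmas, Assumption 2.1 holds and coordinates are chosen so that $x^*=0$. We exclude the trivial case $R=\{0\}$. Let $J$ index the inequalities binding at $0$, and put
$$C=\{v\mid Av=0,\ B_iv\le0,\ i\in J\}.$$
Fix unit vectors $w_1,\dots,w_m$ that generate the cone $C$. Fix $H\ge1$ such that $\sum|\lambda_l|\le H\|\sum\lambda_lw_l\|$ for every linear combination of linearly independent generators.

Choose a closed ball $V\subset U$ about $0$, of radius $\delta\le1$, such that $R\cap V=C\cap V$ and $I(x_k)\supset J$ whenever $x_k\in V$. The projection of $-\nabla f(0)$ on $C$ is $0$, by the Kuhn–Tucker property. So there is a ball $V_0$ about $0$, of radius at most $\delta/2$, such that the projection of $x_k-g_k$ on $C$ lies in $V$ whenever $x_k\in V_0$. As $R\subset R_k\subset C$, this projection is then $x_k+d_k$.

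The following lemma is an analogue of a familiar property of sets of positive reach (Ref. 13).

**Lemma 2.2.** Let $x\in R\cap V_0$ and $z\in R$ satisfy $f(z)\le f(x)$, $\|z-x\|\le\delta/4$, and $\vartheta:=\theta(2\|z-x\|)\le1/2$. For each $\bar y$ on the segment $[x,z]$, there is $y\in R$ with
$$f(y)\le f(x),\qquad\|y-\bar y\|\le4\vartheta\|\bar y-x\|.$$

**Proof.** Write $\bar y=(1-\lambda)x+\lambda z$. For $N>0$, let $y_N$ minimize
$$\|w-\bar y\|^2+N\max\{f(w)-f(x),0\}^2$$
over $w\in R$. The minimum is at most $\|x-\bar y\|^2$. Thus $y_N$ is within $2\|z-x\|$ of both $x$ and $z$, and lies in $V$. With $v=\bar y-y_N$, the optimality condition is
$$v^T(w-y_N)\le N\max\{f(y_N)-f(x),0\}\,\nabla f(y_N)^T(w-y_N),\qquad w\in R.$$

If $f(y_N)\le f(x)$, the choice $w=\bar y$ gives $v=0$. Otherwise, Definition 2.1 gives $v^T(w-y_N)\le\vartheta\|v\|\,\|w-y_N\|$ for $w=x$ and $w=z$. Combining these with weights $1-\lambda$ and $\lambda$, we get
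$$\|v\|^2\le\vartheta\|v\|\big(\|v\|+2\lambda(1-\lambda)\|z-x\|\big).$$
In both cases $\|v\|\le4\vartheta\|\bar y-x\|$. Any accumulation point of $y_N$ as $N\to\infty$ has the required properties. □

**Lemma 2.3.** If $x_i\in V_0$ and $q_i<\rho\|d_i\|$, then $\|d_i\|<\rho$, and some generator $w$ of $C$ satisfies
$$g_i^Tw\le3\rho,\qquad |d_i^Tw|\ge\|d_i\|/(2H).$$

**Proof.** By (3), $0<\|d_i\|<\rho$. Put $u=d_i/\|d_i\|$ and $e=g_i+d_i$. Since $x_i+d_i$ is the projection of $x_i-g_i$ on $C$, we have $e^Tw_l\ge0$ for all $l$, and $e^T(x_i+d_i)=0$. So $x_i+d_i$ is a nonnegative combination of generators orthogonal to $e$.

Apply Carathéodory's theorem for cones to $-d_i=x_i-(x_i+d_i)$. It gives $-u=\sum\lambda_lw_l$, with linearly independent generators, where $\lambda_l<0$ only if $e^Tw_l=0$. Therefore
$$\sum|\lambda_l|\le H,\qquad\sum|\lambda_l|\,|u^Tw_l|\ge1,\qquad\sum|\lambda_l|\,e^Tw_l=-e^Tu<\rho .$$
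Hence some generator $w$ satisfies $|u^Tw|-e^Tw/(2\rho)\ge1/(2H)$. It follows that $|u^Tw|\ge1/(2H)$ and $e^Tw\le2\rho$, and so $g_i^Tw\le3\rho$. □

The next lemma takes the place of Lemma 2.2 of Ref. 2. We group the steps into blocks, and absorb the errors within a block by moving the comparison point slightly into the level set. The gain from interior comparison points is classical for Fejér monotone sequences (Ref. 14).

**Lemma 2.4.** There are $p,K>0$ and $\eta_0\in(0,1/4]$ with the following property. Let $0<\eta\le\eta_0$, let $x_k,\dots,x_j\in V_0$, and let $z\in R$ satisfy $f(z)\le f_j$. If $\{x_k,\dots,x_j,z\}$ has diameter at most $\eta^p$, then

$$\|x_j-z\|\le\|x_k-z\|+\eta\|x_j-x_k\|+K\eta^{-2}(f_k-f_j)^{1/2}.\tag{7}$$

**Proof.** Set
$$c=\frac1{(7m+4)D},\qquad p=\frac{13}\nu,\qquad K=16\gamma^{-1/2}c^{-p-2},$$
and, for given $\eta$,
$$\zeta=c\eta,\qquad\Lambda=\frac4{\gamma\zeta^2},\qquad L=\frac{8Hm}{\zeta^2}.$$
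Choose $\eta_0\le1/(2n+2)$ so small that (4) holds for $s\le2\eta_0^p$ and, for all $\eta\le\eta_0$,

$$\eta^p\le\delta/4,\qquad4\theta(2\eta^p)\le\zeta^2,\qquad16KL\zeta^{13/2}\le\zeta^4.\tag{8}$$

We use induction on $j-k$, for all $\eta\le\eta_0$ and all $z$ at once. The case $j=k$ is trivial. Since $\|x_j-z\|\le\eta^p$, we may assume that

$$(f_k-f_j)^{1/2}\le\eta^{p+2}/K.\tag{9}$$

*Step 1. Reduction to blocks.* Call a pair $k\le k'<j'\le j$ a *block* if, with $r=\|x_{k'}-x_{j'}\|$ and $T=f_{k'}-f_{j'}$,
$$r^2\ge\Lambda T,\qquad\|x_i-x_{j'}\|^2\le\Lambda(f_i-f_{j'}),\quad k'<i\le j'.$$
We shall prove that every block satisfies

$$\|x_{j'}-z'\|\le\|x_{k'}-z'\|+(\eta/D)\,r,\qquad z'\in\{x_{j'},\dots,x_j,z\}.\tag{10}$$

To see that this suffices, start with $j'=j$. Take the largest $k'\in[k,j')$ with $\|x_{k'}-x_{j'}\|^2\ge\Lambda(f_{k'}-f_{j'})$, and repeat with $k'$ in place of $j'$ as long as possible. This divides some interval $[\bar k,j]$ into blocks, and $\|x_k-x_{\bar k}\|^2\le\Lambda(f_k-f_j)$.

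By (10) and Lemma 2.1, the numbers $r$ of these blocks add up to at most $D\|x_j-x_{\bar k}\|$. Summing (10) with $z'=z$ gives
$$\|x_j-z\|\le\|x_{\bar k}-z\|+\eta\|x_j-x_{\bar k}\|.$$
As $2\sqrt\Lambda\le K\eta^{-2}$, this implies (7).

*Step 2. The scales of a block.* Fix a block and a point $z'$ as in (10). We may assume $r>0$. All iterates of the block lie within $r$ of $x_{j'}$. By (3), $r\le\sqrt{T/\gamma}+\sqrt{\Lambda T}\le2\sqrt{\Lambda T}$. Put
$$s=4r/\zeta,\qquad\rho=s\theta(s),\qquad\sigma=16L^2\zeta^{13}s^2.$$
From (9) we get $s\le\zeta^p$, and hence $s^\nu\le\zeta^{13}$. Then (4) and (8) give

$$2L\rho\le\zeta r,\qquad6L\rho^2+6L^2\rho\,\omega(\rho)\le\sigma,\qquad K\zeta^{-2}\sqrt\sigma\le\zeta r.\tag{11}$$

*Step 3. Replacing $z'$ by a point near the block.* Put $\psi(w)=\|x_{j'}-w\|-\|x_{k'}-w\|$. Let $\bar y$ be the point of $[x_{j'},z']$ at distance $\min\{\|z'-x_{j'}\|,r/\zeta\}$ from $x_{j'}$.

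We claim that $\psi(z')\le\psi(\bar y)+\zeta r$. If $\bar y\ne z'$, let $\xi\in[-r,r]$ be the component of $x_{k'}-x_{j'}$ in the direction of $z'-x_{j'}$. Then $\psi(z')\le\xi$, while
$$\|x_{k'}-\bar y\|\le\big[(r/\zeta-\xi)^2+r^2\big]^{1/2}\le r/\zeta-\xi+\zeta r.$$
This proves the claim.

By Lemma 2.2 and (8), there is $y\in R$ with $f(y)\le f_{j'}$ and $\|y-\bar y\|\le\zeta r$. Thus $\|y-x_{j'}\|\le s/2$ and

$$\psi(z')\le\psi(y)+3\zeta r.\tag{12}$$

*Step 4. Comparison points.* Let $k'\le i<j'$. If $w\in R$, $\|w-x_{j'}\|\le s/2$, and $f(w)\le f_i$, then Definition 2.1 and (2) give

$$d_i^T(w-x_i)\ge\|d_i\|^2-q_i-\rho\|d_i\|.\tag{13}$$

This inequality passes to convex combinations of such points $w$.

Call $i$ *slow* if $q_i<\rho\|d_i\|$. To each slow $i$, attach a generator $w(i)$ given by Lemma 2.3. For each generator that occurs, select the last index to which it is attached. Let the selected indices be $i_1<\dots<i_h$, where $0\le h\le m$, and put $i_0=k'-1$. Define
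$$v_\mu(\lambda)=x_{i_\mu}+\lambda\rho\,w(i_\mu),\qquad1\le\mu\le h,\quad0\le\lambda\le2L.$$
By (11), these points lie within $2r\le s/2$ of $x_{j'}$, so they belong to $C\cap V\subset R$. Each such segment splits into at most $3L$ pieces of length at most $\rho$. So $\nabla f$ varies along it by at most $3L\omega(\rho)$. Lemma 2.3 and (11) now yield

$$f(v_\mu(\lambda))\le f_{i_\mu}+\sigma.\tag{14}$$

*Step 5. Estimate of $\psi(y)$.* Fix $\mu\in\{1,\dots,h\}$. Let $l$ be the first index in $(i_{\mu-1},i_\mu]$ with $f_l-f_{i_\mu}\le\sigma$. Put
$$\hat y=\Big(1-\frac{\zeta^2}4\Big)y+\frac{\zeta^2}{4(h-\mu+1)}\sum_{\mu'=\mu}^hv_{\mu'}(L).$$
Then $\|\hat y-y\|\le\zeta^2s/4=\zeta r$. We claim that

$$d_i^T(\hat y-x_i)\ge\|d_i\|^2-2q_i,\qquad i_{\mu-1}<i<l.\tag{15}$$

For these $i$, (14) shows that (13) applies to $y$ and to all $v_{\mu'}(\lambda)$ with $\mu'\ge\mu$. If $i$ is not slow, (15) follows at once.

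If $i$ is slow, then $w(i)=w(i_{\mu'})$ for some $\mu'\ge\mu$. In the definition of $\hat y$, replace $v_{\mu'}(L)$ by $v_{\mu'}(0)$ or by $v_{\mu'}(2L)$. By Lemma 2.3, one of these replacements lowers $d_i^T\hat y$ by at least
$$\frac{\zeta^2}{4m}\,L\rho\,\frac{\|d_i\|}{2H}=\rho\|d_i\|.$$
The new point still satisfies (13), and (15) follows again.

From (15) and (3),

$$\|x_{i+1}-\hat y\|^2\le\|x_i-\hat y\|^2+4(f_i-f_{i+1})/\gamma.\tag{16}$$

We can now bound the increase of the distance to $y$ on three consecutive stretches.

- From $i_{\mu-1}+1$ to $l$, it is at most $3\zeta r$. This follows by summing (16), since $4T/\gamma\le\zeta^2r^2$ and $\|\hat y-y\|\le\zeta r$.
- From $l$ to $i_\mu$, it is at most $2\zeta r+K\zeta^{-2}\sqrt\sigma\le3\zeta r$. Here we use the induction hypothesis with $\zeta$ and $y$ in place of $\eta$ and $z$. It applies because $i_\mu-l<j-k$ and the relevant diameter is at most $s\le\zeta^p$.
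- From $i_\mu$ to $i_\mu+1$, it is at most $\|d_{i_\mu}\|<\rho\le\zeta r$.

No index in $(i_h,j')$ is slow. So (16) holds there with $\hat y=y$, and this last stretch contributes at most $\zeta r$. In total, $\psi(y)\le(7m+1)\zeta r$. By (12),
$$\psi(z')\le(7m+4)\zeta r=(\eta/D)r,$$
which is (10). □

We can now prove the main result. For $\theta=0$, condition (4) is automatic, and we recover the convergence assertion of Theorem 2.4(iii) of Ref. 2.

**Theorem 2.1.** Let $\{x_k\}$ satisfy (a) and (b), and let $x^*$ be an accumulation point at which Assumption 2.1 holds. Then $\{x_k\}$ converges to $x^*$. Moreover, there is $K_1$ such that, for all large $k$ and all $j\ge k$,

$$\|x_j-x^*\|\le2\|x_k-x^*\|+K_1\,[f(x_k)-f(x^*)]^{1/2}.\tag{17}$$

**Proof.** Take $x^*=0$ and $K_1=2K\eta_0^{-2}$, and denote the right side of (17) by $E_k$. Since $f_k\downarrow f(0)$, we have $\liminf E_k=0$.

Let $V_1\subset V_0$ be a closed ball about $0$ of radius $\delta_1\le\eta_0^p/2$, and take any $k$ with $2E_k\le\delta_1$. Then $x_k\in V_1$. If $x_k,\dots,x_j\in V_1$, Lemma 2.4 with $z=0$ and $\eta=\eta_0\le1/4$ gives $\|x_j\|\le E_k$. By (3), $\|x_{j+1}-x_j\|\le E_k$, so $x_{j+1}\in V_1$.

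Hence (17) holds for this $k$ and all $j\ge k$. As $\liminf E_k=0$, we obtain $x_j\to0$. In particular, $2E_k\le\delta_1$ for all large $k$. □

**Corollary 2.1.** Let $\{x_k\}$ satisfy (a) and (b), and let $x^*$ be an accumulation point that is a Kuhn–Tucker point. Suppose that, near $x^*$, the gradient is $\alpha$-Hölder and $f$ is $\theta$-quasiconvex with $\theta(s)=\kappa s^\beta$, where $\alpha,\beta\in(0,1]$. If $(1+\alpha)(1+\beta)>2$, then $x_k\to x^*$.

**Proof.** Condition (4) holds whenever $0<\nu<\min\{\beta,(1+\alpha)(1+\beta)-2\}$. □

**Remark 2.1.** Suppose that $f=g\circ\Phi$ near $x^*$, where $g$ is continuously differentiable and quasiconvex, and the Jacobian $\Phi'$ is $\beta$-Hölder. Then $f(y)\le f(x)$ implies $\nabla g(\Phi(x))^T(\Phi(y)-\Phi(x))\le0$. It follows that $f$ is $\theta$-quasiconvex near $x^*$, with $\theta(s)=O(s^\beta)$, in each of the following cases.

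(i) $\Phi'(x^*)$ is surjective on the subspace $\{v\mid Av=0,\ B_iv=0,\ i\in J\}$. Take $y'=y+v$, where $v$ is the least-norm solution in that subspace of
$$\Phi'(x)v=\Phi(y)-\Phi(x)-\Phi'(x)(y-x).$$

(ii) $R$ is a box, and $\Phi$ transforms each coordinate separately, with nonzero derivatives. Take
$$y'=x+(1-\kappa\|y-x\|^\beta)\,\Phi'(x)^{-1}(\Phi(y)-\Phi(x)).$$
For a large fixed $\kappa$ and $x,y$ near $x^*$, each coordinate of $y'$ lies between those of $x$ and $y$.

In case (i), the minimizers can form a curved manifold, which is impossible for a quasiconvex function.

## 3. Sharpness of the Exponent Condition

In this section there are no constraints, so $d_k=-\nabla f(x_k)$. The auxiliary notation of Section 2 is no longer in force. We build the function from nested level sets, a strategy used for convex counterexamples in Ref. 15.

Fix $\alpha,\beta\in(0,1]$ with
$$\tau:=2-(1+\alpha)(1+\beta)>0,$$
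and fix an integer $J\ge33+82/\tau$. The letter $C$ denotes positive constants depending only on $J$. We write $\langle Z\rangle=(1+\|Z\|^2)^{1/2}$ and $u_+=\max\{u,0\}$.

The first lemma provides a long, well-separated cycle of gradient steps.

**Lemma 3.1.** For each integer $p\ge2$, there are a number $r\in[C^{-1}p^{-2},p^{-2}]$, a sequence $\{z_k\}$ of unit vectors in $\mathbb R^{2J}$ with period $N\ge p^J$, and a smooth function $Q$ on $\mathbb R^{2J}$, such that:

(i) $\|z_k-z_l\|>2r$ unless $k\equiv l\pmod N$;

(ii) $Q(z_k)=0$, $\nabla Q(z_k)=z_k-z_{k+1}$, and $Q((z_k+z_{k+1})/2)\le-4r$;

(iii) $Q(Z)-r\langle Z\rangle$ is convex, and $Q(Z)\ge r\|Z\|-3$;

(iv) $\|\nabla Q\|\le3$ and $\|\nabla^2Q\|\le C/r$ everywhere, and $\|\nabla Q(Z)\|\ge3/2$ if $\|Z-z_k\|\le r$ for some $k$.

**Proof.** By Bertrand's postulate, there are primes $p<p_1<\dots<p_J\le2^Jp$. View $\mathbb R^{2J}$ as a product of $J$ planes. Let the $j$th component of $z_k$ have length $J^{-1/2}$ and argument $k(\pi-\pi/p_j)$. This component runs through the vertices of a regular $p_j$-gon, so the period is $N=p_1\cdots p_J$.

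Put $n_k=z_k-z_{k+1}$, so that $\sqrt3\le\|n_k\|\le2$. The $j$th plane contributes zero to $n_k^T(z_k-z_l)$ if $k\equiv l\pmod{p_j}$. Otherwise it contributes at least
$$\frac2J\cos\frac\pi{2p_j}\Big(\cos\frac\pi{2p_j}-\cos\frac{3\pi}{2p_j}\Big)=\frac2J\sin^2\frac\pi{p_j}\ge\frac8{Jp_j^2}.$$
With $r=8/(100Jp_J^2)<1/100$, we get

$$n_k^T(z_l-z_k)\le-100r,\qquad k\not\equiv l\pmod N.\tag{18}$$

This proves (i). Next define
$$a_k(Z)=n_k^T(Z-z_k)-r(1+z_k^TZ)/\sqrt2.$$
Let $Q$ be $r\langle Z\rangle$ plus the convolution of $\max_ka_k$ with a standard radial mollifier of radius $r$.

By (18), $\max_la_l=a_k$ within distance $2r$ of $z_k$. So $Q=a_k+r\langle Z\rangle$ within distance $r$ of $z_k$. Together with $\|\nabla a_k\|\le2+r$, this gives (iv) and the two equalities in (ii).

At $(z_k+z_{k+1})/2$, every $a_l$ is at most $-47r$, by (18). Mollification and the term $r\langle Z\rangle$ add at most $5r$, which completes (ii). Finally, $n_k$ and $z_k$ sum to zero over a period. Averaging therefore gives $\max_ka_k\ge-3$, and (iii) follows. □

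The second lemma lets us shrink and tilt the gradient at one point while keeping the curvature of the level sets bounded.

**Lemma 3.2.** For each $\lambda\in(0,1]$, there is a $C^1$ function $h_\lambda(u,\sigma,W)$ on $\mathbb R\times\mathbb R\times\mathbb R^{2J}$ such that:

(i) $\partial_uh_\lambda>0$, and $h_\lambda=u$ if $|u|\ge1$ or $\|W\|\ge1$;

(ii) $h_\lambda(0)=0$ and $\nabla h_\lambda(0)=\lambda(1,-1/4,0)$;

(iii) both $h_\lambda$ and the solution $u=U_{\lambda,c}(\sigma,W)$ of $h_\lambda=c$ have bounded Lipschitz gradients, with constants independent of $\lambda$ and $c$.

**Proof.** For scalar or vector arguments, put $\chi(W)=(1-\|W\|^2)_+^2$. Let
$$\varphi(v)=v(1-|v|)_+^2,\qquad\kappa(W)=1-(1-\lambda)\chi(W),$$
$$g(v,W)=v-(1-\kappa(W))\varphi(v).$$
Define $h_\lambda=g(v,W)$, where $v=u-\frac14\chi(u)\chi(W)\sin\sigma$. We have $1/2\le\partial_uv\le3/2$. Since $1-\varphi'\ge|\varphi|$ and $|\varphi|\le1$,
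$$\partial_vg=\kappa+(1-\kappa)(1-\varphi')\ge\max\{\kappa,|\varphi|\}>0.$$
Properties (i) and (ii), and the assertion about $h_\lambda$ in (iii), follow directly.

As a function of $(v,\sigma,W)$, the variable $u$ has a bounded Lipschitz gradient. It therefore suffices to treat the solution $v=V(W)$ of $g=c$. Its gradient is $-e\nabla\kappa$, where $e=\varphi(V)/\partial_vg$ satisfies $|e|\le1$. The function $e$ is locally Lipschitz, and $\|\nabla e\|\le C\|\nabla\kappa\|/\kappa$ almost everywhere. As $\|\nabla\kappa\|^2\le16\kappa$, the derivative of $e\nabla\kappa$ is bounded by $C$ almost everywhere. □

**Theorem 3.1.** Let $\alpha,\beta\in(0,1]$ satisfy $(1+\alpha)(1+\beta)<2$, and let $n=2J+2$, with $J$ as above. There are a function $f:\mathbb R^n\to[0,\infty)$ and a sequence $\{x_k\}$ such that:

(i) $\nabla f$ is $\alpha$-Hölder on $\mathbb R^n$;

(ii) condition (1) holds for all $x,y\in\mathbb R^n$, with $\kappa=1$;

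(iii) $x_{k+1}=x_k-\nabla f(x_k)$ and $f(x_{k+1})\le f(x_k)-\|\nabla f(x_k)\|^2$;

(iv) $\{x_k\}$ is bounded and does not converge.

In particular, (a) and (b) hold with $t_k=1$ for every $\gamma\in(0,1)$, and every accumulation point is stationary.

**Proof.** We first construct one stage, in which the first coordinate advances by about $1$ and the others hardly move. We then join infinitely many stages.

*Step 1. One stage.* Take $p$ large, and let $r,N,z_k,Q$ be given by Lemma 3.1. Put
$$\rho=r^4,\qquad\ell=p^{-41/\tau},\qquad\varepsilon=\ell^{1+\beta},$$
$$P=\rho\ell^\beta/4,\qquad m=\rho P,\qquad M=\lceil1/(\varepsilon P)\rceil.$$
Since $(1+\beta)(1-\alpha)-2\beta=\tau$, and by the choice of $J$,

$$\frac{\varepsilon^{1-\alpha}}{m^2\rho}=16\,\ell^\tau\rho^{-5}\le\frac Cp,\qquad Nm^2\ge C^{-1}p^{J-32-82/\tau}>2\rho.\tag{19}$$

For $x=(s,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{2J}$, write
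$$S=s/\ell,\qquad Z=z/\varepsilon,\qquad t=Q(Z)-my/\varepsilon.$$
Let $\xi_k=(k\varepsilon P,\,k\varepsilon m,\,\varepsilon z_k)$. At $\xi_k$ we have $t=-km^2$, and we denote the value of $S$ there by $S_k$. The stage will visit $\xi_0,\dots,\xi_M$ and end at $\bar\xi=(\xi_M+\xi_{M+1})/2$, where $t\le-Mm^2-4r$.

In $(t,S,Z)$-space, consider the cells
$$|t+km^2|\le\rho,\qquad\|Z-z_k\|\le r,\qquad0\le k\le M.$$
They are disjoint, by Lemma 3.1(i) and (19). Define $H=t$ outside the cells. On the $k$th cell, define
$$H=-km^2+\rho\,h_{\lambda_k}\Big(\frac{t+km^2}\rho,\ S-S_k,\ \frac{Z-z_k}r\Big),$$
where $\lambda_k=m^2/6$ for $k<M$, and $\lambda_M=m^2/12$.

Let $\Phi'$ be the continuous function that equals $1$ on $[-Mm^2-r,\,r]$, vanishes outside $[-Mm^2-2r,\,2r]$, and is affine on the two remaining intervals. Let $\Phi$ be its primitive vanishing at $-\infty$. Put
$$F(x)=(6\varepsilon^2/m^2)\,\Phi(H(t,S,Z)).$$

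By Lemmas 3.1(ii) and 3.2(ii), for $k<M$,
$$\nabla F(\xi_k)=\varepsilon\,(-P,\,-m,\,z_k-z_{k+1})=\xi_k-\xi_{k+1}.$$
Likewise $\nabla F(\xi_M)=\xi_M-\bar\xi$. Each of these steps has squared length at most $6\varepsilon^2$. Each lowers $F$ by at least $6\varepsilon^2$; for the last step, this uses $r\ge m^2$.

*Step 2. Smoothness.* In the variables $(t,S,Z)$, the gradient of $\Phi\circ H$ is bounded by $C$ and has Lipschitz constant at most $C/\rho$. By Lemma 3.1(iv),
$$\|\nabla F\|\le C\varepsilon/m^2,\qquad\operatorname{Lip}(\nabla F)\le C/(m^2\rho).$$
Also $0\le F\le(6\varepsilon^2/m^2)(Mm^2+4r)\le C\varepsilon/m^2$. Interpolating between the two gradient bounds and using (19), we get

$$\sup F+\sup\|\nabla F\|+[\nabla F]_\alpha\le C/p,\tag{20}$$

where $[\,\cdot\,]_\alpha$ is the Hölder seminorm.

*Step 3. The function $F$ satisfies (1) with $\kappa=1$.* Suppose that $\nabla F(x)\ne0$ and $F(x')\le F(x)$. Let $c$ be the value of $H$ at $x$. Since $\Phi'(c)>0$, we have $H\le c$ at $x'$.

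By Lemma 3.2, the equation $H=c$ is solved by $t=c+E(S,Z)$, where $|E|\le2\rho$, and $E$ vanishes unless $Z$ is within $r$ of some $z_k$. Both $\|\nabla E\|$ and the Lipschitz constant of $\nabla E$ are at most $C\rho/r^2=Cr^2$.

Regard $G=t-E(S,Z)$ as a function on $\mathbb R^n$. Then $G(x')\le G(x)$, and $\nabla F(x)$ is a positive multiple of $\nabla G(x)$. Let $\mathcal R_E$ and $\mathcal R_Q$ be the first-order Taylor remainders of $E$ and $Q$, based at $(S,Z)$ and evaluated at $(S',Z')$. Then

$$\nabla G(x)^T(x'-x)\le\mathcal R_E-\mathcal R_Q.\tag{21}$$

Put $\Delta=\|Z'-Z\|$. Since $\langle Z\rangle^2\langle Z'\rangle^2-(1+Z^TZ')^2\ge\Delta^2$, Lemma 3.1(iii) gives

$$\mathcal R_Q\ge r\,\frac{\langle Z\rangle\langle Z'\rangle-1-Z^TZ'}{\langle Z\rangle}\ge\frac{r\Delta^2}{2\langle Z\rangle^2\langle Z'\rangle}.\tag{22}$$

Suppose first that $\|Z-z_k\|\le r$ for some $k$. With $\psi(u)=\min\{u,u^2\}$, we have
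$$\mathcal R_Q\ge C^{-1}r\,\psi(\Delta),\qquad\mathcal R_E\le Cr^2\big[\psi(|S'-S|)+\psi(\Delta)\big].$$
For large $p$, the right side of (21) is thus at most
$$\psi(|S'-S|)\le|S'-S|^{1+\beta}\le\|x'-x\|^{1+\beta}/\varepsilon.$$
Moreover $\|\nabla G(x)\|\ge(3/2-Cr^2)/\varepsilon\ge1/\varepsilon$. So (1) holds in this case.

In the remaining case, $E$ and $\nabla E$ vanish at both $(S,Z)$ and $(S',Z)$. Hence $\mathcal R_E=E(S',Z')$. This is zero unless $\|Z'\|\le2$. If $\|Z'\|\le2$, then
$$\mathcal R_E\le Cr^2\min\{\Delta^2,1\},\qquad\mathcal R_Q\ge C^{-1}r\min\{\Delta^2,1\},$$
the latter by (22). For large $p$, the right side of (21) is nonpositive, and (1) holds again.

*Step 4. Joining the stages.* Put
$$O=\{x\mid t<2r\},\qquad I=\{x\mid t\le-Mm^2-2r\}.$$
The function $F$ vanishes on $I$ and equals its maximum outside $O$. The points $\xi_0,\dots,\xi_M$ lie in $O\setminus I$. Write $\bar\xi=(\bar s,\bar y,\bar z)$. By Lemma 3.1(iii) and (iv),

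$$O\subset\{x\mid r\|z-\varepsilon z_0\|\le my+4\varepsilon\},\tag{23}$$

$$I\supset\{x\mid3\|z-\bar z\|\le m(y-\bar y)+2r\varepsilon\}.\tag{24}$$

Take a second stage, with primed parameters. Reflect its first coordinate, and translate it so that it starts at $\bar\xi$. By (23) and (24), $O'\subset I$ as soon as
$$3m'/r'\le m,\qquad4m\varepsilon'/m'\le2r\varepsilon.$$
Both inequalities hold for large $p'$, by the definition of $m'$ and by (19).

Repeating this, we obtain stages $F_1,F_2,\dots$ with parameters $p^{(j)}\ge2^j$. They move in alternating directions, each starts where the previous one ends, and $O_{j+1}\subset I_j\subset O_j$. Put $f=\sum_jF_j$. By (20), the series converges and (i) holds.

The gradient of $F_j$ vanishes outside $O_j\setminus I_j$. On that set, the earlier functions $F_i$ vanish and the later ones are maximal, so $\nabla f=\nabla F_j$ there. Consequently, Step 1 shows that the concatenated sequence satisfies (iii).

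Let $x\in O_j\setminus I_j$ and $F_j(x')>F_j(x)$. Then $x'\notin I_j$, so all later functions are maximal at $x'$, and $f(x')>f(x)$. Thus $f(x')\le f(x)$ implies $F_j(x')\le F_j(x)$, and Step 3 gives (ii).

Finally, stage $j$ changes $s$ monotonically by $(-1)^{j-1}+O(2^{-j})$. During this stage, $y$ and $z$ move by $O(\rho+\varepsilon)=O(2^{-j})$. This proves (iv). □

**Remark 3.1.** Replace $\sin\sigma$ by $0$ in Lemma 3.2, and keep the first coordinate of the iterates fixed. Then $E$ does not depend on $S$, and Step 3 gives (1) with $\kappa=0$. The iterates now converge, but each stage has length at least $M\varepsilon\ge1$. So the hypotheses of Theorem 2.1 do not imply finite length.
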